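# Learning to Optimize on a Budget: A Sharp Characterization of the Trade-off Between Model Size and Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned optimizer is trained on a family of problems so as to solve them faster than a general-purpose method. It is known how to endow such optimizers with worst-case guarantees, but not how large the trained model must be to deliver a given speed-up. We determine this trade-off, over all architectures and training procedures, for families in which the objective is fixed and its linear term varies. For Wishart quadratics of dimension $d\to\infty$ and condition number $\kappa$, the best model with $S$ bits reduces the error as $e^{-RT}$ in $T$ gradient calls, where $R\asymp \kappa^{-1/2}+\sqrt S/d+S/d^2$ up to absolute constants. Accelerating Chebyshev's method by a factor $s\in[2,\sqrt\kappa]$ therefore costs $\Theta(s^2d^2/\kappa)$ bits. For general smooth, strongly convex objectives in high dimension, with $k$ varying coefficients, the minimax error is $(1-\kappa^{-1/2})^T(1+S/d)^{-1/k}$ up to factors polynomial in $\kappa$, $k$ and $T$. Up to these factors, no learned update rule improves on a stored warm start followed by a classical method. Both laws remain unchanged if the optimal worst-case rate must be guaranteed on the whole function class.

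## 1 Introduction

Many applications solve nearly the same optimization problem repeatedly. In linear model predictive control (MPC), the Hessian is fixed and the measured state enters the cost through a linear term. In scientific computing, one matrix is paired with many right-hand sides. Learning to optimize (L2O) exploits this repetition by training an update rule [2], an initialization [3], or a preconditioner [4] offline.

Much recent work makes the trained algorithms safe. Safeguards revert to a classical method when progress stalls [5]. Martin, Manchester and Furieri [1] show that exponentially decaying augmentations of a suitable baseline generate all regular linearly convergent algorithms, and [6] treats nonexpansive iterations in a similar spirit. These results describe a search space that contains the fast algorithms. They do not say how fast an algorithm can be when its trained component has limited size. Without such a limit the question is empty, since the model could store the solution map.

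Classical lower bounds do not answer the question either. The oracle complexity of smooth, strongly convex minimization is known exactly [7, 8, 9], and randomized [10, 11] and average-case [12] results are available for quadratics. All of them concern algorithms that know nothing about the particular objective in advance, which is the assumption that training removes. Closest to our question is [13], which bounds the memory needed when stored solutions supply a warm start for projected gradient descent. There the online algorithm is prescribed, whereas L2O aims to design it.

Our goal is to characterize the best trade-off between model size and convergence speed when neither the stored information nor the online algorithm is prescribed. The problem is analogous to inverting a function with preprocessing [14], here the gradient map. From that literature we borrow the idea of testing one stored model on many independent instances [15].

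*Contributions:* First, for Wishart quadratics, we bound the convergence exponent of every learned optimizer of a given size. Second, we construct learned optimizers that match this bound up to an absolute constant, for every model size and every $\kappa\ge4$. Third, for general smooth, strongly convex families, we prove that the optimal error factors into the classical rate and a warm-start term. Finally, we show that worst-case guarantees of the kind sought in [1] do not alter either trade-off.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_A^2=x^\top Ax$. Logarithms are natural unless indicated, and $\log^+=\max\{\log,0\}$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. The class $\mathcal F_\kappa$ consists of the $1$-strongly convex, $\kappa$-smooth functions on $\mathbb R^d$. Throughout, $\kappa\ge4$.

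## 2 Problem formulation

We consider families of problems
$$\min_{x\in\mathbb R^d}\ F_b(x)=f(x)-b^\top x, \tag{1}$$
where $f$ is shared by the family and $b$ is drawn from a known distribution. The minimizer is denoted by $x^\star=x^\star(b)$.

A *first-order algorithm* receives $b$ and queries $(f(y_t),\nabla f(y_t))$ at points $y_1,y_2,\dots$. After $T$ answers it returns an estimate $x_T$. Queries and estimates are arbitrary measurable functions of $b$ and of the earlier answers.

**Definition 1.** A *learned optimizer of size $S$* is a collection $\{\nu^\theta\}$ of at most $2^S$ first-order algorithms. A *training rule* is any measurable map $f\mapsto\theta$.

Thus $S$ is the number of trained bits. Any network with $S/32$ single-precision weights is an example, including the recurrent augmentations of [1]. Training may use complete knowledge of $f$. Online computation, working memory, and untrained parts of the architecture are unrestricted. We ask the following question.

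*How fast can a learned optimizer of size $S$ solve a new instance of (1), and how much of this speed is lost by requiring worst-case convergence over $\mathcal F_\kappa$?*

Two classical rates serve as references:
$$R_0=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\in\Big[\frac2{\sqrt\kappa},\frac3{\sqrt\kappa}\Big],\qquad \gamma_\star=1-\frac1{\sqrt\kappa}.$$
On quadratics in $\mathcal F_\kappa$, Chebyshev's method reduces the error by a factor $2e^{-R_0T}$. On all of $\mathcal F_\kappa$, the information-theoretic exact method (ITEM) started at $x_0$ satisfies [9, Theorem 3]
$$|x_T-x^\star|\le\sqrt\kappa\,\gamma_\star^T\,|x_0-x^\star|, \tag{2}$$
and the rate $\gamma_\star$ is optimal among dimension-independent guarantees [8].

## 3 A sharp characterization of the speed-up from learning

We first study quadratic families, where training changes the convergence rate. We then show that the picture is different for general objectives.

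### 3.1 Results for random quadratic families

Let $X\in\mathbb R^{d\times n}$ have independent standard Gaussian entries, with $n=\lceil e^{2R_0}d\rceil$, and set
$$f(x)=\tfrac12x^\top Ax,\qquad A=\frac{XX^\top}{(\sqrt n-\sqrt d)^2},\qquad b\sim\mathcal N(0,I_d), \tag{3}$$
with $b$ independent of $A$. This is the Hessian of a random least-squares problem. As $d\to\infty$, its extreme eigenvalues converge in probability to $1$ and $\kappa$ [23]. We measure accuracy by $\varepsilon_T=|x_T-x^\star|_A/|x^\star|_A$, whose square is the relative suboptimality.

**Definition 2.** An exponent $R$ is *achievable with budget $\alpha>0$* if there are a constant $K$ and, for each $d$, a learned optimizer of size $\alpha d^2$ with a training rule, such that for every $T$
$$\lim_{d\to\infty}\mathbb P_{A,b}\big(\varepsilon_T\le Ke^{-RT}\big)=1.$$
We denote the supremum of the achievable exponents by $\mathsf R(\kappa,\alpha)$.

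**Theorem 1.** *For all $\kappa\ge4$ and $\alpha>0$,*
$$\mathsf R(\kappa,\alpha)\asymp\frac1{\sqrt\kappa}+\sqrt\alpha+\alpha. \tag{4}$$
*Moreover, if $\alpha\kappa\le1$, then $R_0\le\mathsf R(\kappa,\alpha)\le\big(1+10(\alpha\kappa)^{1/3}\big)R_0$.*

Theorem 1 identifies three regimes. If $S\ll d^2/\kappa$, no architecture or training procedure improves even the leading constant of Chebyshev's exponent. Between $d^2/\kappa$ and $d^2$, the iteration count is proportional to $d/\sqrt S$, whatever the condition number. Beyond $d^2$, it is proportional to $d^2/S$. In particular, the worse the conditioning, the smaller the model needed for a given speed-up.

The theorem follows from a converse and a construction. The converse is nonasymptotic and holds for all values of the weights at once.

**Theorem 2.** *Consider (3) with $d\ge16$ and a learned optimizer of size $S$. Let $Q\le d/4$ be a positive multiple of $T+1$, and let $p\in[2,d/4]$ be an even integer. With probability at least $1-e^{-d}$ over $A$, every $\theta$ satisfies*
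$$\mathbb E_b\log^+\frac1{\varepsilon_T}\le(T+1)\left[\frac12\log\frac{n-Q+p}{d-Q-p-2}+\frac{S+d}{pQ}\right]+\frac12\log\big(2\operatorname{cond}A\big). \tag{5}$$

The proof is in Appendix A. It starts from the observation in [10] that the unexplored part of a Wishart matrix remains Wishart. We show that faster progress is then exponentially unlikely at each query. These probabilities multiply over many instances until they outweigh the $2^S$ choices of weights.

For the construction, fix $\delta\in[\kappa^{-1/2},1]$ and let
$$B=\frac A{2\kappa},\quad M=\frac B{\delta^2},\quad J=\lceil\log_2(2\delta\sqrt\kappa)\rceil,\quad \ell=\lceil1/\delta\rceil,\quad w=\lceil C_0\delta d/J\rceil.$$
Let $G\in\mathbb R^{d\times w}$ be a fixed, untrained matrix. Define a polynomial $q$ of degree $10J\ell$, with $q(0)=1$, and two matrices by
$$q(x)=\left(\frac{\sin((2\ell+1)\arcsin\sqrt x)}{(2\ell+1)\sqrt x}\right)^{10J},\quad P=q(B),\quad Z=\big[PG,\ PMG,\ \dots,\ PM^{J-1}G\big].$$
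The matrix $H=Z^\top MZ$ is block Hankel, with the $2J-1$ distinct blocks $G^\top P^2M^jG$, $1\le j\le2J-1$. The trained weights are rounded versions of these blocks, and they define a matrix $\hat H$. Starting from $x=0$, the optimizer repeats the cycle
$$x\leftarrow x^\star+P(x-x^\star),\qquad x\leftarrow x-Z\big(\hat H+2^{-14J}I\big)^{\dagger}Z^\top M(x-x^\star), \tag{6}$$
where $\dagger$ denotes the pseudoinverse. Both steps can be evaluated without knowing $x^\star$, because $q(0)=1$ and $A(x-x^\star)=\nabla F_b(x)$. The matrix $Z$ is never stored. It is applied through gradient calls, all of which are counted.

**Theorem 3.** *There are absolute constants $C_0,C_1$ such that the following hold.*

*(i) For every $\delta\in[\kappa^{-1/2},1]$ and a suitable $G$, the method (6) achieves the exponent $\delta/100$ with budget $C_1\delta^2$.*

*(ii) For every $\alpha\ge200$, the exponent $\alpha/25$ is achievable with budget $\alpha$.*

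The proof is in Appendix B. Cycle (6) is a form of deflation [16]. Storing the roughly $\delta d$ slow eigenvectors would take $\delta d^2$ numbers. Representing the deflation space implicitly through a sketch, as in [17, 18], reduces this to $\delta^2d^2$ numbers, but their precision then costs a logarithmic factor. We remove this factor by using $J$ narrow Krylov blocks, whose Hankel structure is familiar from fast linear solvers [19]. The model then has $J$ times fewer weights, each with $O(J)$ bits.

*Proof of Theorem 1.* Let $R$ be achievable and fix $\xi,\zeta\in(0,1/4]$. Apply (5) with $S=\alpha d^2$, $Q/d\to\xi$ and $p/d\to\zeta$. Letting first $d\to\infty$ and then $T\to\infty$ gives
$$R\le\frac12\log\Big(1+\frac{e^{2R_0}-1+2\zeta}{1-\xi-\zeta}\Big)+\frac\alpha{\xi\zeta}\le\frac{R_0+\zeta}{1-\xi-\zeta}+\frac\alpha{\xi\zeta},$$
where the second step uses Bernoulli's inequality. The choice $\xi=1/4$, $\zeta=\min\{\sqrt\alpha,1/4\}$ yields $R\le2R_0+6\sqrt\alpha+16\alpha$. If $\alpha\kappa\le1$, the choice $\xi=(\alpha\kappa)^{1/3}/4$, $\zeta=\xi/\sqrt\kappa$ yields $R\le(1+10(\alpha\kappa)^{1/3})R_0$.

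Conversely, Chebyshev's method on a slightly enlarged interval shows that $\mathsf R\ge R_0$. Let $\delta=\min\{1,\sqrt{\alpha/C_1}\}$. If $\delta\ge\kappa^{-1/2}$, Theorem 3(i) gives $\mathsf R\ge\delta/100$, and otherwise $\mathsf R\ge R_0\ge\delta$. Together with Theorem 3(ii), this proves (4). ∎

### 3.2 Results for smooth, strongly convex families

We now allow any $f\in\mathcal F_\kappa$, normalized by $\nabla f(0)=0$. Let $b$ be uniform on $[0,1]^k\times\{0\}^{d-k}$, so that $k$ plays the role of the state dimension in MPC. The best average error that can be ensured after training is
$$\mathcal E(S,T)=\inf_{\{\nu^\theta\}\text{ of size }S}\ \sup_f\ \min_\theta\ \mathbb E_b\,|x_T-x^\star(b)|.$$

**Theorem 4.** *Let $S\ge0$, $k,T\ge1$ and $d\ge\max\{2k,C\kappa T^3\}$. Then*
$$\frac{c}{k\,\kappa^{1/4}(\kappa T^3)^{1/k}}\ \le\ \frac{\mathcal E(S,T)}{\gamma_\star^T\,(1+S/d)^{-1/k}}\ \le\ 16\sqrt{\kappa k}. \tag{7}$$
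*The upper bound is attained by reading a warm start from a table and running ITEM.*

The proof is in Appendix C. Neither side of (7) depends on $S$ or $d$, and the base $\gamma_\star$ is exactly the classical one. Relative to the guarantee (2), a model of size $S$ therefore saves at most
$$\frac{\sqrt\kappa}{k}\log(1+S/d)+O\big(\sqrt\kappa\log(\kappa kT)\big)$$
iterations on the hardest families. For a model of size polynomial in $d$, this is $O(\sqrt\kappa\log d)$ iterations, over horizons as long as $c(d/\kappa)^{1/3}$. A learned improvement of the rate must thus rely on structure beyond smoothness and strong convexity, even when only one coefficient varies.

## 4 Attaining the trade-offs with worst-case guarantees

The optimizer in Theorem 4 satisfies (2) for all weights, since the weights only select $x_0$. For quadratic families, a safeguard in the spirit of [5] provides the same rate without affecting the exponent.

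**Corollary 1.** *The value $\mathsf R(\kappa,\alpha)$ is unchanged if Definition 2 additionally requires that*
$$|x_t-x^\star|\le K'\gamma_\star^t\,|x^\star|\qquad\text{for all }\theta,\ f\in\mathcal F_\kappa,\ b\in\mathbb R^d,\ t\ge0, \tag{8}$$
*with a constant $K'$ independent of $d$.*

*Proof.* Since $\mathsf R\ge R_0>\log(1/\gamma_\star)$, it suffices to consider an achievable $R>\log(1/\gamma_\star)$, with constant $K\ge1$. Take $N$ so large that $e^{-RN}\le\gamma_\star^{N+1}$, and let $K_1=\sqrt{2\kappa}K$.

The modified algorithm queries the origin, accepts $\xi_0=0$, and then runs $\nu^\theta$. After the $j$th group of $N$ steps, it queries the current estimate $\xi_j$ and accepts it if
$$|\nabla F_b(\xi_j)|\le K_1\gamma_\star^{j(N+1)}|\nabla F_b(0)|.$$
It reports the last accepted point. At the first rejection, it switches permanently to ITEM, started from that point.

For $f\in\mathcal F_\kappa$, every accepted point satisfies $|\xi_j-x^\star|\le K_1\kappa\gamma_\star^{j(N+1)}|x^\star|$. By (2), the bound (8) holds with $K'=K_1\kappa^{3/2}\gamma_\star^{-N-2}$.

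For (3), the relative gradient norm is at most $\sqrt{\operatorname{cond}A}$ times the relative error. Hence any fixed number of tests is passed with probability tending to one, and the exponent $RN/(N+1)$ is achieved. Letting $N\to\infty$ concludes the proof. ∎

**Remark 1.** Our results count gradient calls and trained bits. The constructions assume exact online arithmetic, and we have not optimized their constants or their training cost. The lower bounds extend to randomized algorithms: in both proofs, the random seed of a run can be treated as part of $b$.

## 5 Conclusion

We have characterized how much a trained model of given size can accelerate first-order optimization. On Wishart families the optimal exponent obeys (4). On general smooth, strongly convex families, learning is worth no more than a warm start, up to polynomial factors. In both settings the speed is limited by the size of the model, and a worst-case guarantee costs nothing in the rate. Open directions include the sharp dependence on $\kappa$ for worst-case or sparse Hessians, and the corresponding law under polyhedral constraints.

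## Appendix A. Proof of Theorem 2

Write $\mathcal W_D(N)$ for the law of $YY^\top$, where $Y$ is a $D\times N$ standard Gaussian matrix and $N\ge D$. This law is rotation invariant. If $W\sim\mathcal W_D(N)$ has first column $(a,\sqrt a\,g)$, then $a$, $g$ and the Schur complement of $a$ are independent. Their laws are $\chi^2_N$, $\mathcal N(0,I_{D-1})$ and $\mathcal W_{D-1}(N-1)$ [22, Theorem 3.2.10].

**Lemma 1.** *If $g\sim\mathcal N(0,I_D)$ and $0<p<D-2$, then for $u\in\mathbb R^D$ and $\sigma\in\mathbb R$, not both zero,*
$$\mathbb E|u+\sigma g|^{-p}\le\big(|u|^2+(D-p-2)\sigma^2\big)^{-p/2}.$$

*Proof.* Use the identity $\Gamma(p/2)|v|^{-p}=\int_0^\infty t^{p/2-1}e^{-t|v|^2}dt$ together with
$$\mathbb Ee^{-t|u+\sigma g|^2}=(1+2t\sigma^2)^{-D/2}e^{-t|u|^2/(1+2t\sigma^2)}.$$
The substitution $s=t/(1+2t\sigma^2)$ gives
$$\Gamma(p/2)\,\mathbb E|u+\sigma g|^{-p}=\int_0^{1/(2\sigma^2)}s^{p/2-1}(1-2s\sigma^2)^{(D-p-2)/2}e^{-s|u|^2}ds.$$
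The claim follows from $1-2s\sigma^2\le e^{-2s\sigma^2}$. ∎

The error $\varepsilon_T$ is scale invariant, so we take $A=XX^\top$. A query at $y$ reveals only $Ay$. Let $m=Q/(T+1)$, and let $\Lambda$ be the first term in the brackets of (5).

**Many instances.** Fix $\theta$ and vectors $b_1,\dots,b_m$. Run $\nu^\theta$ on each of them in turn, and append to each run a query at its output. Orthonormalize the $Q$ queries in order, inserting a measurably chosen new unit vector whenever a query lies in the span of the previous vectors. This produces adaptively chosen orthonormal vectors $v_1,\dots,v_Q$ whose products with $A$ determine all answers. With $V_t=[v_1,\dots,v_t]$, define
$$\Pi_t=I-AV_t(V_t^\top AV_t)^{-1}V_t^\top,\qquad A_t=\Pi_tA.$$
The matrix $\Pi_t$ is the projector onto $V_t^\perp$ along the range of $AV_t$. Both $\Pi_t$ and $A-A_t$ are determined by the first $t$ products. For $v=v_{t+1}$,
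$$\Pi_{t+1}=\Big(I-\frac{A_tvv^\top}{v^\top A_tv}\Big)\Pi_t,$$
so $A_{t+1}$ is a Schur complement of $A_t$. By induction, given the first $t$ products, the restriction of $A_t$ to $V_t^\perp$ has law $\mathcal W_{d-t}(n-t)$.

**One query.** Suppose that query $t+1$ belongs to run $i$. Let $r=\Pi_tb_i$ and $r^+=\Pi_{t+1}b_i$. For Gaussian $b_i$, these vectors are almost surely nonzero. Normalize $|r|=1$ and write $r=\beta v+u$ with $u\perp v$. Then
$$r^+=u-\beta g/\sqrt a,$$
where, given the past, $a\sim\chi^2_{n-t}$ and the standard Gaussian vector $g\in V_{t+1}^\perp$ are independent. Put $D'=d-t-p-3$. Lemma 1 and convexity give
$$\mathbb E\big[|r^+|^{-p}\,\big|\,a,\text{past}\big]\le\big(1-\beta^2+\beta^2D'/a\big)^{-p/2}\le1-\beta^2+\beta^2(a/D')^{p/2}.$$
Since $\mathbb Ea^{p/2}\le(n-t+p-2)^{p/2}$ and $t\le Q-1$, we obtain
$$\mathbb E\big[(|r|/|r^+|)^p\,\big|\,\text{past}\big]\le\Big(\frac{n-t+p-2}{d-t-p-3}\Big)^{p/2}\le e^{p\Lambda}. \tag{9}$$

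**All weights at once.** Let $Y_\theta$ be the sum of $\log(|r|/|r^+|)$ over the $Q$ queries, and let the $b_i$ be independent standard Gaussian vectors. Iterating (9) gives $\mathbb Ee^{pY_\theta}\le e^{pQ\Lambda}$. By Jensen's inequality, the same bound holds for $\mathbb E_Ae^{p\,\mathbb E_bY_\theta}$. Markov's inequality and a union bound show that, with probability at least $1-e^{-d}$,
$$\mathbb E_bY_\theta\le Q\Lambda+(S+d)/p\qquad\text{for all }\theta. \tag{10}$$

**From residuals to errors.** Let run $i$ consist of queries $s+1,\dots,t$. Both its output and the origin lie in the range of $V_t$. The $A$-distance from $A^{-1}b_i$ to this range equals $|\Pi_tb_i|_{A^{-1}}$. Hence the error of this run satisfies
$$\log^+\frac1{\varepsilon_T}\le\frac12\log\operatorname{cond}A+\log\frac{|b_i|}{|\Pi_sb_i|}+\log\frac{|\Pi_sb_i|}{|\Pi_tb_i|}. \tag{11}$$
Given $A,b_1,\dots,b_{i-1}$, the vector $\Pi_sb_i$ is a standard Gaussian vector in $V_s^\perp$ plus an independent shift. Lemma 1 with exponent $2$ gives $\mathbb E|\Pi_sb_i|^{-2}\le1/(d-s-4)\le2/d$. Since $\mathbb E|b_i|^2=d$, Jensen's inequality bounds the mean of the middle term in (11) by $\frac12\log2$. The last terms sum over $i$ to $Y_\theta$. Averaging (11) over the runs and applying (10) proves (5). ∎

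## Appendix B. Proof of Theorem 3

We use three standard facts.

- **Spectrum.** With probability tending to one, $I/(4\kappa)\preceq B\preceq I$. By the Marchenko–Pastur law [23], the empirical distribution of the eigenvalues of $B^{1/2}$ converges to a law with density at most $\sqrt2(1+e^{R_0})^2/\pi<8$.
- **Gaussian matrices** [24, 25]. Let $G$ have $w$ columns and independent $\mathcal N(0,1/w)$ entries. For a fixed matrix $D$, we have $\|DG\|\le(1+u)\|D\|+\|D\|_F/\sqrt w$. Any fixed set of $r\le w$ rows has singular values within $\sqrt{r/w}+u$ of $1$. Each statement fails with probability at most $2e^{-wu^2/2}$.
- **Nets** [24]. A ball of radius $r$ in an $N$-dimensional normed space has an $\epsilon$-net of size at most $(1+2r/\epsilon)^N$.

### Part (i)

Draw $G$ as above, independently of $A$, and work in an eigenbasis of $M$. Call an eigenvalue $t$ of $M$ *low* if $t\le1$ and *high* otherwise. Write each low eigenvalue as $\sin^2\varphi$, and split $[0,\pi/2]$ into $J$ equal windows with midpoints $\varphi_a$. Let $M_a$ and $G_a$ be the diagonal block of $M$ and the rows of $G$ associated with window $a$.

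By the density bound, with probability tending to one, each window contains at most $13\delta d/J$ eigenvalues and $\operatorname{tr}(I+M)^{-1}\le13\delta d$. For a sufficiently large absolute $C_0$, it follows that
$$\|(I+M)^{-1/2}G\|\le3\sqrt J,\qquad\|G_{a'}G_a^\top-\mathbf 1_{a=a'}I\|\le\tfrac1{40}\quad\text{for all }a,a', \tag{12}$$
with probability tending to one. By Fubini's theorem, the same holds for some deterministic sequence of matrices $G$. We assume (12) and the spectral bounds from now on. In particular, $M\succeq4^{-J}I$.

**The filter.** At an eigenvalue $t$ of $M$, the matrix $P$ has magnitude at most $\min\{1,(4t)^{-5J}\}$. For $0\le j<J$, the product of this magnitude with $t^{j+1/2}(1+t)^{1/2}$ is at most $\sqrt2$. For $t>1$, it is at most $\sqrt2\,2^{-10J}$. Thus (12) gives
$$\|M^{1/2}Z\|\le5J,\qquad\|(M^{1/2}Z)_{\rm high}\|\le5J\,2^{-10J}. \tag{13}$$

**Reaching the low modes.** We claim that for each $e\in\mathbb R^d$ there is $z=(z_0,\dots,z_{J-1})$ such that
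$$\Big(\sum_jM^jGz_j\Big)_{\rm low}=e_{\rm low},\qquad|z|\le16^J|e|_M. \tag{14}$$
Let $\Phi(u)=(\sin Ju/(J\sin u))^2$ be the normalized Fejér kernel, and define
$$\psi_a(\sin^2\varphi)=\Phi(\varphi-\varphi_a)+\Phi(\varphi+\varphi_a).$$
Then $\psi_a(t)$ is a combination of the Chebyshev polynomials $\mathcal T_j(1-2t)$, $j<J$, with total absolute weight at most $2$. The absolute coefficients of $\mathcal T_j(1-2t)$ sum to $\mathcal T_j(3)\le6^j$. Hence $\psi_a(t)=\sum_{j<J}\psi_{a,j}t^j$ with $\sum_j|\psi_{a,j}|\le2\cdot6^{J-1}$.

We have $0\le\psi_a\le2$ on $[0,1]$, and $\psi_a\ge8/\pi^2$ on window $a$. Since $|\sin(\varphi+\varphi_a)|\ge|\sin(\varphi-\varphi_a)|$, we also have $\psi_a\le2(|a-a'|-\frac12)^{-2}$ on window $a'\ne a$. The smaller of these two upper bounds sums to less than $10$ over either index.

Consider the block matrix $\Xi_{a'a}=\psi_a(M_{a'})G_{a'}G_a^\top$. By (12) and Schur's test, it is within $1/4$ of $\operatorname{diag}(\psi_a(M_a))$ in norm. Therefore $\|\Xi^{-1}\|\le2$. Set $y=\Xi^{-1}e_{\rm low}$ and $z_j=\sum_a\psi_{a,j}G_a^\top y_a$. The identity in (14) holds by construction. Since $\|G_a\|\le1.1$,
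$$|z|\le2.2\cdot6^{J-1}\sqrt J\,|y|\le8^J|e|\le16^J|e|_M.$$

**One cycle.** Let $\eta=2^{-14J}$, let $e$ be the error before the cycle, and suppose first that $\hat H=H$. The new error is $Pe-Z\bar z$, where $\bar z$ minimizes $|Pe-Zz|_M^2+\eta|z|^2$. For the vector $z$ in (14), the low part of $Pe-Zz$ vanishes. By (13),
$$|Pe-Zz|_M\le2^{-10J}(1+5J\,16^J)|e|_M\le2^{-3J}|e|_M,\qquad\sqrt\eta\,|z|\le2^{-3J}|e|_M.$$
The new error therefore has $M$-norm at most $\sqrt2\,2^{-3J}|e|_M$.

**Rounding.** Each block of $H$ has norm at most $25J^2$. Round the distinct blocks to a $2^{-38J}$-net in spectral norm. This takes at most $45Jw^2$ bits per block, hence at most $90J^2w^2\le C_1\delta^2d^2$ bits in total for large $d$. Since $\|\hat H-H\|\le J2^{-38J}\le\eta/2$,
$$\|(\hat H+\eta I)^{-1}-(H+\eta I)^{-1}\|\le2J\,2^{-10J}.$$
By (13), rounding changes the new error by at most $50J^32^{-10J}|e|_M\le2^{-3J}|e|_M$.

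Each cycle thus contracts the error by a factor $(1+\sqrt2)2^{-3J}\le2^{-J}$, for every $b$. It uses at most $3\deg q+2J\le64J/\delta$ gradient calls. Reporting the result of the last completed cycle achieves the exponent $\delta\log2/64>\delta/100$, with $K=2^J$.

### Part (ii)

Group the eigenvalues of $B^{1/2}$ into the intervals $(2^{-i-1},2^{-i}]$, $i\ge0$. With probability tending to one, group $i$ has at most $5\cdot2^{-i}d$ elements. Hence $B^{-1}=WW^\top$ with $W=[W_0,W_1,\dots]$, where $\|W_i\|\le2^{i+1}$ and, after padding with zeros, $W_i$ has $\lfloor5\cdot2^{-i}d\rfloor$ columns.

Round $W_i$ to accuracy $2^{-i-r}$ in spectral norm. The number of bits is at most
$$5d^2\sum_{i\ge0}2^{-i}(2i+r+3)=(50+10r)d^2.$$
The rounded matrix satisfies $\|\hat W-W\|\le2^{1-r}$, so $\|I-B^{1/2}\hat W\hat W^\top B^{1/2}\|\le2^{3-r}$. The iteration $x\leftarrow x-\hat W\hat W^\top B(x-x^\star)$ therefore has exponent $(r-3)\log2$. For $r=\alpha/10-5$ and $\alpha\ge200$, this exceeds $\alpha/25$. ∎

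## Appendix C. Proof of Theorem 4

### Upper bound

The map $b\mapsto x^\star(b)$ is $1$-Lipschitz and vanishes at the origin. We encode it by successive differences, as in [26]. Split $[0,1]^k$ into $g^k$ equal cubes, order them along a path of adjacent cubes starting at the origin, and let $r=\sqrt k/g$.

If the solution at one center is known to accuracy $r$, the next lies in a known ball of radius $2r$. Specifying it to accuracy $r$ takes at most $\log_25^d\le3d$ bits. Thus $3dg^k$ bits give a warm start within $2r$ of $x^\star(b)$ for all $b$.

If $S\ge3d$, take $g=\lfloor(S/3d)^{1/k}\rfloor\ge\frac18(1+S/d)^{1/k}$. Otherwise start from the origin. In both cases, (2) gives the upper bound.

### Lower bound

We place many independent hard instances inside one function. The basic instance follows the geometry of [8], with random directions as in [20]. We add norm terms, related to the wall function of [21], to make it insensitive to small correlations at every scale.

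**One hard instance.** Let
$$\lambda=\sqrt\kappa,\quad\tau=\frac1{\kappa-1},\quad\chi=\tau\lambda(\lambda-1)<1,\quad\gamma^2=\frac{T\gamma_\star^2}{T+1},\quad\omega=\frac{\lambda\gamma_\star^2}{T+1}.$$
Set $s_t=\gamma^{t-1}$. Let $a_t=\sqrt{1-\gamma^2}\,s_t$ for $t\le T$ and $a_{T+1}=s_{T+1}$, so that $\sum_{j\ge t}a_j^2=s_t^2$.

Given an orthonormal frame $u_1,\dots,u_{T+1}$ in $\mathbb R^{d-k}$, let $Q_t$ be the orthogonal projector onto $\{u_1,\dots,u_{t-1}\}^\perp$. Define $x^\circ=p_{T+1}=\sum_ja_ju_j$ and, for $t\le T$,
$$p_t=\sum_{j<t}a_ju_j+\lambda a_tu_t,\qquad h_t(z)=\chi(s_t^2-1)-p_t^\top z+\omega s_t|Q_tz|.$$
Define $h_{T+1}$ by the same formula without the last term, and let $h=\max_th_t$. Since $|p_t|\le\lambda$ and $\omega\le\lambda$, we have $h(z)\le2\lambda|z|$.

At $z^\circ=(1+\tau)x^\circ$, the identity $\chi/(1+\tau)=1-1/\lambda$ gives, for $t\le T$,
$$h_t(z^\circ)-h_{T+1}(z^\circ)\le(1+\tau)s_t^2\big[2-1/\lambda-\lambda(1-\gamma^2)+\omega\big]=0.$$
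Therefore
$$-x^\circ\in\partial h(z^\circ),\qquad h(z^\circ)\ge-3. \tag{15}$$

**Many instances in one function.** Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. Let $\Delta=3\kappa^{1/4}$, and let $g$ be an integer to be chosen. Split $[0,48k\Delta g]^k$ into $N=g^k$ equal cubes. Remove a margin $3\Delta$ from every face of each cube, obtaining closed *cores* $\mathcal K_i$. The cores occupy at least $7/8$ of the volume and are at least $6\Delta$ apart.

Give each core an independent, uniformly random frame, with associated function $h^{(i)}$. Set
$$\Psi(z)=\tfrac12|z'|^2+\max\Big\{2\lambda|z''|,\ \max_i\big[\tfrac12\Delta^2-\tfrac12\operatorname{dist}(z',\mathcal K_i)^2+h^{(i)}(z'')\big]\Big\},$$
$$f(x)=\tfrac12|x|^2+\min_z\Big\{\Psi(z)+\frac{|z-x|^2}{2\tau}\Big\}. \tag{16}$$
The function $\Psi$ is convex, because
$$\tfrac12|z'|^2-\tfrac12\operatorname{dist}(z',\mathcal K_i)^2=\max_{v\in\mathcal K_i}\big(v^\top z'-\tfrac12|v|^2\big).$$
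Hence $f\in\mathcal F_\kappa$. The minimizer $z$ in (16) is characterized by $(x-z)/\tau\in\partial\Psi(z)$, and $\nabla f(x)=x+(x-z)/\tau$.

The $i$th bracket is strictly smaller than $2\lambda|z''|$ whenever $\operatorname{dist}(z',\mathcal K_i)>\Delta$. In particular, $\Psi\ge\Psi(0)=0$ and $\nabla f(0)=0$.

The rescaling $f\mapsto L^{-2}f(L\,\cdot)$ preserves $\mathcal F_\kappa$. We may therefore take $b'$ uniform on $[0,L]^k$, with $L=48(2+\tau)k\Delta g$, and divide all errors by $L$ at the end.

Suppose that $z'=b'/(2+\tau)\in\mathcal K_i$, in which case we say that $b$ *belongs* to core $i$. Let $x^\circ,z^\circ$ correspond to the frame of this core. By (15), the $i$th bracket attains the maximum at $(z',z^\circ)$, because $\Delta^2/2-3\ge3\lambda\ge2\lambda|z^\circ|$. Thus $(z',-x^\circ)\in\partial\Psi(z',z^\circ)$, which gives
$$x^\star(b)=\big((1+\tau)z',\,x^\circ\big). \tag{17}$$

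**A query sees at most one core.** Say that $y$ *visits* core $i$ if $\operatorname{dist}(y'/(1+\tau),\mathcal K_i)\le2\Delta$. Each point visits at most one core.

Let $z$ be the minimizer in (16) at $y$, and suppose that $\operatorname{dist}(z',\mathcal K_i)\le\Delta$. All other brackets are then inactive, and optimality gives
$$y'=(1+\tau)z'-\tau\beta\,(z'-\operatorname{proj}_{\mathcal K_i}z')\quad\text{for some }\beta\in[0,1].$$
Hence $y$ visits core $i$. It follows that the brackets of unvisited cores are inactive near $z$. By convexity, deleting them does not change the answer at $y$. The same argument applies if some pieces $h_t$ have been removed.

**A query advances by at most one direction.** Let $\eta=1/(32\lambda T)$. Call $y$ *$t$-blind* for a frame if
$$\sum_{j\ge t}(u_j^\top y'')^2\le\eta^2|Q_ty''|^2.$$
Let $t\le T$, and suppose that $y$ is $t$-blind for the core it visits. We claim that deleting $h_{t+1},\dots,h_{T+1}$ from that core does not change the answer at $y$.

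Let $z$ be the minimizer in (16) after deleting these pieces and all other cores, and let $v=Q_tz''$. It suffices to show that $h_j(z'')\le h_t(z'')$ for all $j>t$. The vector $p_t-p_j$ lies in the span of $u_t,\dots,u_{T+1}$, so
$$h_j(z'')-h_t(z'')\le-\chi a_t^2+(p_t-p_j)^\top v-\omega(1-\gamma)s_t|v|. \tag{18}$$
If $v=0$, we are done. Otherwise, all retained norm terms are differentiable at $z''$, and $Q_t$ maps their gradients to positive multiples of $v$. Also $Q_tp_r=0$ for $r<t$. Applying $Q_t$ to the optimality condition therefore gives
$$v=\tilde y+\zeta u_t,\qquad0\le\zeta\le\tau\lambda a_t,$$
where $\tilde y$ is a multiple of $Q_ty''$.

We have $(p_t-p_j)^\top u_t=(\lambda-1)a_t$ and $|p_t-p_j|\le2\lambda s_t$. Blindness then yields
$$(p_t-p_j)^\top v\le\chi a_t^2+2\lambda s_t\eta|\tilde y|,\qquad|v|\ge|Q_{t+1}\tilde y|\ge|\tilde y|/2.$$
Finally, $\omega(1-\gamma)\ge\gamma_\star^2/(T+1)\ge1/(8T)=4\lambda\eta$. The right side of (18) is thus nonpositive, which proves the claim.

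**One run.** Call a run *successful* if $|x_T-x^\star(b)|<\gamma_\star^T/4$. Fix $\theta$, a vector $b$ belonging to core $i$, and all frames except the $i$th.

Consider the modified run in which query $t$ is answered using only the pieces $h_1,\dots,h_t$ of core $i$. Regard its output as query $T+1$. In this run, query $t$ depends on the frame only through $u_1,\dots,u_{t-1}$. Given these vectors, the remaining ones span a uniformly random subspace of dimension at most $T+1$, in a space of dimension at least $d/4$.

The projection of a fixed unit vector onto such a subspace has norm above $2\sqrt{(T+1)/d}+u$ with probability at most $2e^{-cu^2d}$ [24]. Since $d\ge C\kappa T^3$, a union bound shows that query $t$ is $t$-blind for every $t\le T+1$, except with probability at most $e^{-\Gamma}$, where
$$\Gamma=\frac{cd}{\kappa T^2}\ge8.$$
On this event, the two preceding steps show by induction that the modified and true runs coincide. By (17) and blindness of the output,
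$$|x_T-x^\star(b)|\ge|Q_{T+1}x_T''-\gamma^Tu_{T+1}|\ge\sqrt{1-\eta^2}\,\gamma^T\ge\gamma_\star^T/4,$$
where we used $\gamma^T\ge\gamma_\star^T/\sqrt e$. The run thus succeeds with probability at most $e^{-\Gamma}$.

**All weights at once.** Let $m=\lceil1+8S/\Gamma\rceil$ and $g=\lceil(8m(T+1))^{1/k}\rceil$. Run $\nu^\theta$ on independent vectors $b_1,\dots,b_m$. Call run $j$ *fresh* if $b_j$ belongs to a core that no earlier run visited and to which no earlier vector belongs. Let $Y_\theta$ count the runs that are both fresh and successful.

Condition on $b_1,\dots,b_m$, and reveal a frame when its core is first visited or when the current vector belongs to it. The revealed frames determine all completed runs and their contributions to $Y_\theta$. The other frames remain independent and uniform. Given the past, each run therefore contributes to $Y_\theta$ with probability at most $e^{-\Gamma}$. Hence $\mathbb Ee^{\Gamma Y_\theta}\le2^m$, and
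$$\mathbb E\max_\theta Y_\theta\le\frac1\Gamma\log\sum_\theta\mathbb Ee^{\Gamma Y_\theta}\le\frac{S+m}\Gamma\le\frac m4.$$

On the other hand, fix $f$ and $\theta$. A run fails to be fresh with probability at most $1/8+m(T+1)/N\le1/4$. Thus
$$\mathbb E_bY_\theta\ge m\big(\mathbb P_b(\text{success})-1/4\big).$$
Combining the last two displays, some realization of $f$ satisfies $\mathbb P_b(\text{success})\le1/2$ for every $\theta$.

After rescaling, $\mathcal E(S,T)\ge\gamma_\star^T/(8L)$. Since $L\le336\,k\kappa^{1/4}g$ and $g\le C\big(\kappa T^3(1+S/d)\big)^{1/k}$, the lower bound in (7) follows. ∎
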